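\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\Si}{\mathbin{\mathtt{S}}}
\newcommand{\PC}{\mathrm{PLTL}[\mathtt{C}]}
\newcommand{\PE}{\mathrm{PLTL}[\emptyset]}
\newcommand{\eff}{\mathit{effect}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PT}{\textsc{PTime}}
\newcommand{\PS}{\textsc{PSpace}}

\title{Past LTL over Counter Systems with One Conditional per Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

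\begin{abstract}
Model-checking Past LTL over flat counter systems is known to be
\NP-complete. We ask what happens when each loop may contain one
if-then-else on a linear inequality. Such loops can have exponential
periods, which stuttering does not shorten. We show that the problem is
still \NP-complete for formulae written as trees, provided that the two
branches of a loop never move a term of the formula in opposite
directions. This proviso holds for all formulae without arithmetical
constraints, and for all formulae over flat systems. The proof rests on
a new property of Sturmian words: along a morphic image of a factor, in
any context, the subformulae of a formula take only polynomially many
combinations of truth values, uniformly in the slope. The problem
becomes \PS-complete, already for one loop and one counter, if
subformulae may be shared or if one atomic constraint violates the
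proviso. With four branches instead of two it is not in \NP, unless QBF
has nondeterministic subexponential algorithms.
\end{abstract}

\section{Introduction}

\paragraph{Flat counter systems}
A counter system is flat when no control state lies on two simple
cycles. Demri, Dhar and Sangnier~\cite{DDS12} proved that it is
\NP-complete to decide whether such a system has a run satisfying a
formula of $\PC$, that is, LTL with past-time operators and linear
constraints on counters. This extended a result of Kuhtz and Finkbeiner
on Kripke structures~\cite{KF11}. Later work varied the
logic~\cite{DDS13,DHLST17} or the instructions~\cite{BIK13,IS16}, and
kept the control graph flat. In~\cite{DDS12}, flatness makes every run a
short product of powers of short words, and a stuttering theorem shows
that a formula cannot tell large exponents apart.

\paragraph{Towards loops that branch}
Flatness excludes any conditional in the body of a loop. It excludes an
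index that advances modulo the size of a buffer, and it excludes
Bresenham's line-drawing loop
\[
\textbf{while } x<n \textbf{ do }\{\,x{+}{+};\
\textbf{if } e<A \textbf{ then } e:=e+B \textbf{ else }
\{\,e:=e-A;\ y{+}{+}\,\}\,\}.
\]
\emph{Does the \NP\ upper bound survive one conditional per loop?} We
are not aware of earlier work on this question. Decidability is not the
difficulty: the sequence of branches is ultimately periodic, and
periodic branching has been exploited in program analysis~\cite{WL23}.
But the constants are written in binary, so the period can be
exponentially long, and it need not contain any high power. The period
is highly compressible, but LTL is \PS-complete on compressed
words~\cite{MS03}.

\paragraph{Our contributions}
We call \emph{if-flat} the systems obtained from flat ones by allowing
one two-way linear test in each loop. A formula is \emph{steady} if the
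two branches of a loop never move one of its terms in opposite
directions. No such condition is put on the guards of the system.
\begin{itemize}
\item Model-checking steady formulae, written as trees, over if-flat
systems is \NP-complete (Theorem~\ref{th:main}). It is in \PT\ for a
single loop (Proposition~\ref{pr:single}). Over flat systems all formulae
are steady, so for formula trees this extends the main theorem
of~\cite{DDS12}.
\item The main tool is Theorem~\ref{th:types}. A formula of size $n$
distinguishes only $O(n^{10})$ types of positions along a factor of a
Sturmian word, whatever the slope, the length of the factor and the
context.
\item The problem is \PS-complete if subformulae may be shared, or if one
atomic constraint is not steady (Theorem~\ref{th:pspace}). Neither change
affects the complexity over flat systems. A test with four outcomes also
destroys the \NP\ bound, unless QBF with $n$ variables can be solved in
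nondeterministic time $2^{O(\sqrt n)}$, up to a polynomial factor
(Theorem~\ref{th:four}).
\end{itemize}

The closest technique is due to Karimov, Ouaknine and
Worrell~\cite{KOW20}. For three-dimensional linear dynamical systems,
they represent the truth set of an LTL formula by arcs of a circle, and
they use return times to bound how far an until moves the endpoints
along their orbits. Their atomic predicates are more general than ours,
and their bounds are doubly exponential. We borrow this representation.
The polynomial bound comes from a second estimate on the effect of an
until, which ignores return times, and from an amortized analysis that
combines the two estimates. We also use the stuttering theorem
of~\cite{DDS12}, and we follow that paper in combining it with small
solutions of linear systems.

\section{If-Flat Counter Systems and Past LTL}

\subsection{Counter Systems}

Integers are written in binary. A \emph{term} is a linear form
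$t=\sum_j a_j\mathsf{x}_j$ with integer coefficients over counters
$\mathsf{x}_1,\dots,\mathsf{x}_d$. A \emph{guard} is a positive Boolean
combination of \emph{atomic guards} $t\sim b$, where $b\in\Zed$ and
${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{counter system} $S$ has a finite
set $Q$ of states, labelled by sets of propositions, and finitely many
transitions $\langle q,g,\mathbf u,q'\rangle$, where $g$ is a guard and
$\mathbf u\in\Zed^d$. Configurations belong to $Q\times\Nat^d$. The
transition leads from $\langle q,\mathbf v\rangle$ to
$\langle q',\mathbf v+\mathbf u\rangle$ if $\mathbf v\models g$. Runs are
infinite. The sum of the updates along a path $p$ is $\eff(p)$. A
transition is \emph{internal} if its two states lie in the same strongly
connected component of the control graph.

\begin{definition}
A counter system is \emph{if-flat} if, in each strongly connected
component, every state has at most one outgoing internal transition, with
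the possible exception of one state $q$. That state has exactly two,
with guards of the form $(t<b)\wedge g_0$ and $(t\ge b)\wedge g_1$.
\end{definition}

A component with such a state $q$ is a \emph{conditional loop}. It is the
union of two simple cycles $l_0,l_1$ that start at $q$ with these two
transitions. The cycles may share a suffix, and a run may enter or leave
the component anywhere. Flat systems are the if-flat systems without
conditional loops.

\subsection{Linear-Time Temporal Logic with Past}

Formulae of $\PC$ are built from propositions and atomic guards with
$\neg,\wedge,\vee$ and the operators $\X$, $\X^{-1}$, $\U$ and $\Si$. The
semantics is the usual one: until and since are non-strict, and
$\X^{-1}\psi$ is false at position $0$. The fragment without guards is
$\PE$. The \emph{size} $|\phi|$ is the number of nodes of the syntax
tree, and $td(\phi)$ is the nesting depth of temporal operators.
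\emph{Formulae are given as trees}, unless we say that they are
\emph{shared}, in which case they are given as directed acyclic graphs.

The \emph{model-checking problem} asks, given $S$, a configuration $c_0$
and $\phi$, whether $\rho,0\models\phi$ for some run $\rho$ from $c_0$.
The \emph{footprint} of $\rho$ lists, for each position, the propositions
and atomic guards of $\phi$ that hold there. Over footprints, $\phi$ can
be read as a formula of $\PE$.

\begin{definition}
A formula is \emph{steady} for $S$ if
$t(\eff(l_0))\cdot t(\eff(l_1))\ge0$ for each atomic guard $t\sim b$ of
the formula and each conditional loop $l_0,l_1$ of $S$.
\end{definition}

We need two cases of the stuttering theorem of Demri, Dhar and Sangnier.

\begin{theorem}[{\cite[Theorem 3.1]{DDS12}}]\label{th:stutter}
Let $\phi\in\PE$, $K\ge\max(2,td(\phi))$ and $M,M'\ge2K+1$. Let
$\sigma_1,s$ be finite words and $\sigma_2$ an infinite word.
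\begin{itemize}
\item[(I)] $\sigma_1s^M\sigma_2,0\models\phi$ iff
$\sigma_1s^{M'}\sigma_2,0\models\phi$.
\item[(II)] In $\sigma_1s^M\sigma_2$, the sequence of truth values of
$\phi$ is the same on all copies of $s$ other than the first $K$ and the
last $K$.
\end{itemize}
\end{theorem}

\section{Few Types along Mechanical Words}

A finite or infinite word $w_0w_1\cdots$ over $\{0,1\}$ is
\emph{mechanical} if there are reals $\theta$ and $\alpha\in[0,1]$ such
that
\[
w_i=\lfloor\theta+(i+1)\alpha\rfloor-\lfloor\theta+i\alpha\rfloor
\quad\text{for every position } i.
\]
The finite ones are the factors of Sturmian words. The
\emph{$\phi$-type} of a position in a model is the set of subformulae of
$\phi$ that hold there.

\begin{theorem}[Few types]\label{th:types}
Let $\phi\in\PE$ have size $n$. Let $h$ be a morphism that maps $0$ and
$1$ to non-empty words of length at most $\ell$ over sets of
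propositions. Consider a model $\sigma_1h(w)\sigma_2$ with $w$ finite and
mechanical, or a model $\sigma_1h(w)$ with $w$ infinite and mechanical.
Then the positions of $h(w)$ have at most $200\,\ell\,n^{10}$ distinct
$\phi$-types.
\end{theorem}

The bound does not depend on the length of $w$ or on $\sigma_2$, so we
may assume that $w$ has finite length $L$. We may also assume that
$\alpha$ is irrational. Indeed, increase $\theta$ slightly so that no
$\theta+i\alpha$ with $0\le i\le L$ is an integer, and then perturb
$\alpha$. Both changes can be made without changing $w$.

We shall show that, away from the ends of $w$, the truth of $\phi$
depends only on a window of polynomial width. This is so even though an
until may look much further ahead.

\subsection{Arcs}

Let $\Tor=\mathbb R/\Zed$, and let $x_i=\theta+i\alpha$ and
$z_j=-j\alpha$ in $\Tor$. For $R\ge1$, the points $z_{-R},\dots,z_R$ cut
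$\Tor$ into $2R+1$ arcs, closed on the left and open on the right. We
call them \emph{$R$-arcs}. A function on $\Tor$ is \emph{$R$-local} if it
is constant on each $R$-arc. If $f$ is $R$-local, then $f$ and
$x\mapsto f(x\pm\alpha)$ are $(R+1)$-local. We have $w_i=\chi(x_i)$,
where $\chi$ is the indicator function of $[-\alpha,0)$, and $\chi$ is
$1$-local.

Let $\|x\|$ be the distance from $x$ to the nearest integer. Put $q_0=1$
and $\eta_i=\|q_i\alpha\|$, and let $q_{i+1}$ be the least $q\ge1$ with
$\|q\alpha\|<\eta_i$. We use two facts. The first holds by definition,
and the second is a case of the three-distance theorem~\cite{AB98}.
\begin{itemize}
\item[(F1)] If $1\le j<q_{i+1}$, then $\|j\alpha\|\ge\eta_i$.
\item[(F2)] Any $q_i+q_{i+1}$ consecutive points of an orbit of
$x\mapsto x+\alpha$ cut $\Tor$ into arcs of length at most $\eta_i$.
\end{itemize}
The \emph{level} $\lev(R)$ is the index $i$ such that
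$q_i\le2R+1<q_{i+1}$.

Draw an edge from an $R$-arc $A$ to every $R$-arc that meets $A+\alpha$.
This is a Rauzy graph, whose shape is well known~\cite{AR91}. Let $Z_R$
be the $R$-arc that contains $z_{R+1}$.

\begin{lemma}\label{le:graph}
The arc $Z_R$ has two successors, and every other $R$-arc has one. The
graph is the union of two simple cycles through $Z_R$.
\end{lemma}

\begin{proof}
The point $z_j$ is interior to $A+\alpha$ iff $z_{j+1}$ is interior to
$A$. For $|j|\le R$, this happens only when $j=R$ and $A=Z_R$. Forward
orbits are dense, so the graph is strongly connected. The second claim
follows.
\end{proof}

\subsection{The Effect of One Until}

An until moves forward to the first position that decides it. The next
lemma bounds the resulting loss of locality in two ways. Part~(I) is a
return-time estimate in the spirit of~\cite{KOW20}. It is not enough by
itself, because $q_{i+1}$ may be arbitrarily large compared with $q_i$.

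\begin{lemma}\label{le:hit}
Let $Y$ be a non-empty union of $R$-arcs, and let $g:Y\to\{0,1\}$ be
constant on each of them. Put $F(x)=g(x+j\alpha)$, where $j\ge0$ is least
such that $x+j\alpha\in Y$.
\begin{itemize}
\item[(I)] If $Y$ contains an $R'$-arc, then $F$ is
$(R+2q_{\lev(R')+1})$-local.
\item[(II)] In every case, $F$ is $(R+q_{\lev(R)})$-local.
\end{itemize}
The same holds with $-\alpha$ in place of $\alpha$.
\end{lemma}

\begin{proof}
First observe the following, for every $e\ge0$.
\begin{equation}\tag{$\star$}
\text{If } z_{R+e+1}\in Y, \text{ then $F$ is $(R+e)$-local.}
\end{equation}
Indeed, $Y$ is a union of $(R+e)$-arcs, so $Z_{R+e}\subseteq Y$. By
Lemma~\ref{le:graph}, the orbits of two points of the same $(R+e)$-arc
pass through the same arcs up to and including their entry into $Y$.

(I) Let $i=\lev(R')$. By (F1), every $R'$-arc has length at least
$\eta_i$. By (F2), one of $z_{R+1},\dots,z_{R+q_i+q_{i+1}}$ lies in $Y$.
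So $(\star)$ applies with $e<2q_{i+1}$.

(II) Let $i=\lev(R)$ and $q=q_i$. If one of $z_{R+1},\dots,z_{R+1+q}$
lies in $Y$, then $(\star)$ applies with $e\le q$. Assume that none does.
As $2R+1<q_{i+1}$, (F1) shows that $z_{R+1}$ is at distance at least
$\eta_i$ from each of $z_{-R},\dots,z_R$. The point $z_{R+1+q}$ is not
one of these, and its distance from $z_{R+1}$ is exactly $\eta_i$. Hence
it lies in $Z_R$.

The orbit segment $z_{R+1+q},z_{R+q},\dots,z_{R+1}$ therefore gives a
closed walk through $Z_R$ that avoids $Y$. So one of the two cycles of
Lemma~\ref{le:graph} avoids $Y$, and the other one meets $Y$. An orbit
that starts in $Z_R$ follows the first cycle finitely many times and then
takes the second. It always enters $Y$ in the same arc, so $F$ is
constant on $Z_R$. Two points of any other $R$-arc pass through the same
arcs until they reach $Y$ or $Z_R$. Thus $F$ is even $R$-local.

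Replacing $\alpha$ by $-\alpha$ changes neither the $R$-arcs nor the
numbers $q_i$, which gives the last statement.
\end{proof}

\subsection{The Radius of a Formula}

We define the \emph{radius} $R(\psi)$ of a formula by induction, and we
write $\lev(\psi)$ for $\lev(R(\psi))$. Propositions have radius $1$. A
Boolean connective takes the maximum of the radii of its arguments. The
operators $\X$ and $\X^{-1}$ add $1$. If $\psi$ is an until or a since
whose arguments are $\psi'$ and $\psi''$, in either order, with
$R(\psi')\ge R(\psi'')$, then
\[
R(\psi)=R(\psi')+1+\min\bigl(q_{\lev(\psi')},\,2q_{\lev(\psi'')+1}\bigr).
\]

\begin{lemma}\label{le:radius}
$R(\phi)\le6|\phi|^8$, whatever $\alpha$ is.
\end{lemma}

\begin{proof}
Let $n_i$ be the least size of a formula of level at least $i$. It
exists, since $R(\X^kp)=k+1$. We have $1=n_0\le n_1\le\cdots$, and this
sequence is unbounded, since formulae of a given size have finitely many
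radii. Put
\[
r_i=\max\bigl(\{1\}\cup\{2q_j/n_{j-1}:1\le j\le i\}\bigr).
\]

\textbf{(Claim 1)} \emph{If $|\psi|\le\max(n_{i+1},2n_i)$, then
$R(\psi)\le r_i|\psi|$.}

We use induction on $\psi$. As $r_i\ge1$, only until and since need an
argument. Let $\psi',\psi''$ be as above, let $e$ be the minimum in the
definition of $R(\psi)$, and let $j=\min(\lev(\psi'),\lev(\psi'')+1)$. If
$|\psi|\le n_{i+1}$, then $\lev(\psi')\le i$. If $|\psi|\le2n_i$, then
one argument has size less than $n_i$, so $\lev(\psi'')<i$. In both cases
$j\le i$.

If $j=0$, then $e\le q_0=1$. Otherwise $|\psi''|\ge n_{j-1}$, and
$e\le2q_j\le r_in_{j-1}$. So $e\le r_i|\psi''|$ in either case, and
$R(\psi)\le r_i|\psi'|+1+r_i|\psi''|\le r_i|\psi|$.

\textbf{(Claim 2)} \emph{If $i\le k$ and $n_k\le\max(n_{i+1},2n_i)$, then
$r_k/n_k\le6r_i/n_i$.}

For $i<j\le k$, take $\psi$ of size $n_j$ and level at least $j$. By
(Claim~1), $q_j\le2R(\psi)+1\le3r_in_k$. Hence
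$2q_j/n_{j-1}\le6r_in_k/n_i$. The same bound holds for $r_i$, and so it
holds for $r_k$.

Now let $n=|\phi|$, and let $k$ be the largest index with $n_k\le n$. We
move from the index $0$ to the index $k$ in rounds. A round first goes
from $i$ to the largest $i'\le k$ with $n_{i'}\le2n_i$. If $i'=k$ we
stop. Otherwise the round is completed by going to $i'+1$. A completed
round more than doubles $n_i$, so there are at most $\log_2n$ of them. By
(Claim~2), each move multiplies $r_i/n_i$ by at most $6$. Thus
$r_k\le6\cdot36^{\log_2n}\,n_k\le6n^7$. Since $n<n_{k+1}$, (Claim~1)
gives $R(\phi)\le6n^8$.
\end{proof}

(Claim 1) is where it matters that formulae are trees: the sizes of the
two arguments add up.

\subsection{Proof of Theorem~\ref{th:types}}

It remains to account for $h$ and for the context. For $0\le i<L$,
\emph{block} $i$ is the occurrence of $h(w_i)$ in the model. Its
\emph{$\psi$-profile} is the sequence of truth values of $\psi$ at its
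positions. An interval $J$ of indices is \emph{$R$-sparse} if some
$R$-arc contains no $x_i$ with $i\in J$. Singletons are $R$-sparse, and
an $R$-sparse interval is $R'$-sparse for every $R'\ge R$.

\begin{lemma}\label{le:core}
For each formula $\psi$ there are an interval
$I_\psi\subseteq[0,L-1]$, possibly empty, and an $R(\psi)$-local function
$f_\psi$ with $f_\psi(x)\in\{0,1\}^{|h(\chi(x))|}$, such that:
\begin{enumerate}
\item for $i\in I_\psi$, the $\psi$-profile of block $i$ is
$f_\psi(x_i)$;
\item $I_\psi\subseteq I_{\psi'}$ for each subformula $\psi'$ of $\psi$;
\item $[0,L-1]\setminus I_\psi$ is a union of at most $2|\psi|$ intervals
that are $R(\psi)$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\psi$. For a proposition, keep all indices and read
$f_\psi(x)$ from $h(\chi(x))$. For a Boolean connective, intersect the
intervals and combine the functions bitwise. For $\X\psi'$, remove the
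last index of $I_{\psi'}$, and obtain $f_\psi(x)$ from $f_{\psi'}(x)$ and
$f_{\psi'}(x+\alpha)$ by a shift.

Let $\psi=\psi_1\U\psi_2$, $I=I_{\psi_1}\cap I_{\psi_2}$ and
$R=\max(R(\psi_1),R(\psi_2))$. Put
\[
Y_1=\{x:f_{\psi_1}(x)\text{ contains a }0\},\qquad
Y_2=\{x:f_{\psi_2}(x)\text{ contains a }1\},\qquad Y=Y_1\cup Y_2.
\]
For $x\in Y$, take the first offset at which $f_{\psi_1}(x)$ is $0$ or
$f_{\psi_2}(x)$ is $1$, and let $g(x)$ be the bit of $f_{\psi_2}(x)$ at
that offset. The set $Y$ is a union of $R$-arcs, and $g$ is constant on
each of them.

Let $b_i$ be the truth value of $\psi$ at the first position after block
$i$. For $i\in I$, the $\psi$-profile of block $i$ is a fixed function of
$f_{\psi_1}(x_i)$, $f_{\psi_2}(x_i)$ and $b_i$. If also $i+1\in I$, then
$b_i=g(x_{i+1})$ when $x_{i+1}\in Y$, and $b_i=b_{i+1}$ otherwise.

If $Y$ is empty, then $b_i$ is constant on $I$. We take $I_\psi=I$ and
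get an $R$-local function $f_\psi$.

Otherwise, let $F$ be as in Lemma~\ref{le:hit}. Let $I_\psi$ consist of
the indices of $I$ that are smaller than some $i'\in I$ with
$x_{i'}\in Y$. Then $I\setminus I_\psi$ consists of at most one singleton
and one interval whose points avoid $Y$. Both are $R$-sparse. For
$i\in I_\psi$ we have $b_i=F(x_i+\alpha)$, so we define $f_\psi(x)$ from
$f_{\psi_1}(x)$, $f_{\psi_2}(x)$ and $F(x+\alpha)$.

It remains to check that $F$ is $(R(\psi)-1)$-local. If $Y_1$ or $Y_2$ is
empty, then $g$ is constant, and so is $F$. Otherwise $Y$ contains both
an $R(\psi_1)$-arc and an $R(\psi_2)$-arc. So Lemma~\ref{le:hit}(I)
applies with the smaller of the two radii as $R'$. Together with
Lemma~\ref{le:hit}(II), this gives the claim.

The operators $\X^{-1}$ and $\Si$ are symmetric. One uses $-\alpha$,
reads blocks from right to left, and takes for $b_i$ the truth value just
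before block $i$, or false if there is no such position.
\end{proof}

We can now count types. Let $V=2R(\phi)+1$, so $V\le13n^8$ by
Lemma~\ref{le:radius}. Call two blocks \emph{equivalent} if they have the
same profile for every subformula of $\phi$. By Lemma~\ref{le:core}, the
blocks indexed by $I_\phi$ fall into at most $V$ classes.

Consider an $R(\phi)$-sparse interval. Its points trace a walk in the
graph of Lemma~\ref{le:graph} that misses an arc. Between its first and
last visits to $Z_{R(\phi)}$, this walk can use only one of the two
cycles. The parts before and after repeat no arc, and neither does a walk
that never visits $Z_{R(\phi)}$. So the corresponding factor of $w$ has
the form $uv^eu'$ with $|u|,|v|,|u'|\le V$. Apply
Theorem~\ref{th:stutter}(II) to each subformula, with $s=h(v)$ and
$K=n+1$. The blocks of this factor fall into at most $(2K+3)V\le7nV$
classes; when $e\le2K$ this bound is trivial.

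In total there are at most $V+2n\cdot7nV\le195n^{10}$ classes, and each
contributes at most $\ell$ types. \qed

\section{Mechanical Descriptions of Runs}

Path schemas are the fundamental structures in~\cite{DDS12}. Here we
replace their powers of loops by images of mechanical words.

\subsection{Descriptions}

For integers $0\le a\le m$ and $0\le c<m$, let $w(a,m,c)$ be the infinite
mechanical word with $\alpha=a/m$ and $\theta=c/m$. It has period $m$. A
\emph{segment} is a tuple $\langle l_0,l_1,a,m,c,L\rangle$ with
$L\in\Nat\cup\{\omega\}$. Here $l_0,l_1$ are either the cycles of a
conditional loop or twice the same simple cycle. The segment denotes the
path $l_{w_0}l_{w_1}\cdots$ given by the first $L$ letters of $w(a,m,c)$.
A \emph{description} is a finite sequence of transitions and segments, of
which exactly the last is infinite, that spells a path of $S$.

\begin{lemma}\label{le:descr}
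Every run of an if-flat system $S$ has a description with $O(|Q|)$ items,
in which all the numbers $a,m,c$ have size polynomial in that of $S$.
\end{lemma}

\begin{proof}
A run never returns to a component that it has left. Inside a conditional
loop it follows a simple path, then a sequence of complete cycles, and
then, unless it stays forever, another simple path. We show that two
segments describe the complete cycles. Components that are simple cycles
need only one segment.

Let $t<b$ be the test, and put $a_\varepsilon=t(\eff(l_\varepsilon))$.
Let $z$ be the value of $t-b$ before a cycle. If $z<0$, the cycle is
$l_0$ and $z$ becomes $z+a_0$. Otherwise it is $l_1$ and $z$ becomes
$z+a_1$.

If $a_0\le0$, then $l_0$ is never followed by $l_1$. If $a_1\ge0$, then
$l_1$ is never followed by $l_0$. In both cases two constant words
suffice, and constant words are prefixes of $w(0,1,0)$ or $w(1,1,0)$.

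Suppose that $a_1<0<a_0$. The same cycle is repeated until $z$ enters
$[a_1,a_0-1]$, since $z$ cannot jump over this interval. At that moment
put $a=a_0$, $m=a_0-a_1$ and $c=z-a_1$. The next cycle is $l_1$ iff
$c+a\ge m$, and it changes $c$ into $(c+a)\bmod m$. So the remaining
cycles follow $w(a,m,c)$.
\end{proof}

\begin{lemma}\label{le:guards}
One can decide in polynomial time whether a given description spells a
run from $c_0$.
\end{lemma}

\begin{proof}
The first $i$ letters of $w(a,m,c)$ contain $j$ ones, where $j$ is
determined by $0\le c+ia-jm<m$. The next letter is $1$ iff
$c+ia-jm+a\ge m$. If a segment starts with counter values $\mathbf v$,
then after $i$ cycles they are
\[
\mathbf v_i=\mathbf v+(i-j)\,\eff(l_0)+j\,\eff(l_1).
\]
So the counter values at the start of each item can be computed, and
single transitions can be checked directly.

Fix a segment and a prefix $p\delta$ of $l_\varepsilon$, where $\delta$
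is a transition. Consider the condition that $0\le i<L$, that
$w_i=\varepsilon$, and that $\mathbf v_i+\eff(p)$ has a negative entry or
violates the guard of $\delta$. This is a Boolean combination of linear
inequalities in the two integer unknowns $i,j$. For a fixed number of
unknowns, satisfiability of such formulae is in
\PT~\cite{Len83,Sca84}.
\end{proof}

\subsection{Path Checking}

A \emph{straight-line program} (SLP) is an acyclic context-free grammar
with one rule per nonterminal. SLPs for morphic images, powers and
factors, with exponents and positions in binary, can be computed in
polynomial time~\cite{Loh12}.

The same is true for the factors of $w(a,m,c)$. Suppose that $0<a<m$.
Dividing $a$, $m$ and $c$ by $\gcd(a,m)$, and rounding $c$ down, does not
change the word. So let $a$ and $m$ be coprime. The word is then
$w(a,m,0)$ shifted by $ca^{-1}\bmod m$ positions. The period of
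$w(a,m,0)$ is a lower Christoffel word. Euclid's algorithm presents it as
the image of a letter under $O(\log m)$ morphisms of the forms
$(0,1)\mapsto(0,0^e1)$ and
$(0,1)\mapsto(01^e,1)$~\cite[Part~I]{BLRS08}.

\begin{lemma}\label{le:slp}
Given $\phi\in\PE$ and SLPs for $u$ and $v$, one can decide
$uv^\omega,0\models\phi$ in time polynomial in the size of the input and
in the number $T$ of $\phi$-types that occur in $uv^\omega$.
\end{lemma}

\begin{proof}
List the subformulae as $\psi_1,\dots,\psi_n$, arguments first. Let $T_j$
be the set of restrictions to $\{\psi_1,\dots,\psi_j\}$ of the types that
occur. Then $T_0=\{\emptyset\}$ and $|T_j|\le T$.

Given $T_{j-1}$, build the usual tableau automaton for
$\psi_1,\dots,\psi_j$~\cite{LPZ85}, but only on the states $\tau$ and
$\tau\cup\{\psi_j\}$ with $\tau\in T_{j-1}$. The tableau has local
consistency rules, initial conditions for the past operators, and one
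B\"uchi condition per until. Its only accepting run on a word is the
sequence of true restricted types. For $uv^\omega$, that run uses only
states that we have kept. So a state belongs to $T_j$ iff $uv^\omega$ has
an accepting run that visits this state.

This is an acceptance question for a B\"uchi automaton with $O(nT)$
states, and it can be answered in polynomial time~\cite{MS03}. One
computes, for each nonterminal, which pairs of states its word connects,
and which pairs it connects through an accepting state. After computing
$T_n$, we test whether the accepting run starts in a state that contains
$\phi$.
\end{proof}

\begin{proposition}\label{pr:path}
Given a description of a run $\rho$ from $c_0$ and a steady formula
$\phi$, one can decide $\rho,0\models\phi$ in polynomial time.
\end{proposition}

\begin{proof}
Consider a segment, an atomic guard $t\sim b$ of $\phi$, and a prefix $p$
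of $l_0$ or $l_1$. Since $\phi$ is steady, the sequence
$s_i=t(\mathbf v_i+\eff(p))-b$ is monotone. Its sign changes at most
twice, and we locate the changes by binary search. This also works for
the infinite segment, because $s_{i+m}-s_i$ is a constant integer. If
that integer is zero, then $s_i$ is constant. Otherwise the sign is
constant from the index $m(|s_0|+1)$ on.

Cut each segment at all these indices. This gives polynomially many
pieces. The footprint of each piece is $h(w)$, where $w$ is a factor of
$w(a,m,c)$ and $h$ is a known morphism with
$|h(\varepsilon)|=|l_\varepsilon|$. By Theorem~\ref{th:types}, applied to
each piece in its context, the whole footprint has polynomially many
$\phi$-types. The footprint has the form $uv^\omega$, where $v$ is the
image of one period of the last piece, and we can compute SLPs for $u$
and $v$. Lemma~\ref{le:slp} concludes the proof.
\end{proof}

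\section{Short Descriptions from a System of Inequalities}

Lemma~\ref{le:descr} does not bound the lengths $L$. Unfolding the loops
as in~\cite{DDS12} would introduce exponentially many unknowns. We use
exponentially many inequalities over few unknowns instead. Let $N$ be the
size of the input $S,c_0,\phi$. We call an integer \emph{small} if its
absolute value is at most $2^{N^{O(1)}}$.

\begin{lemma}\label{le:small}
There is a polynomial $p^\star$ with the following property. Let $S$ be
if-flat and let $\phi\in\PC$, possibly shared and not necessarily steady.
If some run from $c_0$ satisfies $\phi$, then one with a description of
size at most $p^\star(N)$ does.
\end{lemma}

\begin{proof}
Describe a satisfying run $\rho$ as in Lemma~\ref{le:descr}. A finite
segment spells $\lambda^{\lfloor L/m\rfloor}$ followed by a prefix of
$\lambda$, where $\lambda$ is the path given by one period. So $\rho$
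follows $\pi(\mathbf y^*)$ for some $\mathbf y^*\in\Nat^{k-1}$, where
\[
\pi(\mathbf y)=p_1\lambda_1^{y_1}\cdots
p_{k-1}\lambda_{k-1}^{y_{k-1}}\,p_k\lambda_k^\omega,
\]
$k=O(N)$, and the paths $p_i,\lambda_i$ have small lengths. Changing
$\mathbf y$ only changes the lengths in the description. So it suffices
to find a small $\mathbf y$ for which $\pi(\mathbf y)$ is a satisfying
run.

Let $G$ consist of the atomic guards of $S$ and $\phi$ and of the guards
$\mathsf x_j\ge0$. Execute $\pi(\mathbf y)$ from $c_0$ over $\Zed^d$,
ignoring guards. Its \emph{signed trace} lists, at each position, the
transition taken and the sign of $t-b$ for each $t\sim b$ in $G$.

Let $D$ be the product of the non-zero numbers $|t(\eff(\lambda_i))|$,
over all $i$ and all guards of $G$. It is small. We only consider vectors
$\mathbf y=(\mathbf y^*\bmod D)+D\mathbf z$ with
$\mathbf z\in\Nat^{k-1}$. Let $\mathbf z^*$ correspond to $\mathbf y^*$.

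Fix $i$, an offset in $\lambda_i$ and a guard $t\sim b$ of $G$. At this
offset in copy $j=0,1,\dots$ of $\lambda_i$, the value of $t-b$ is
$f(\mathbf z)+je$. Here $e=t(\eff(\lambda_i))$, and $f$ is affine with
small integer coefficients. The coefficients of its linear part are
multiples of $D$. If $e\ne0$, the sign of this value is determined by
which of the two numbers
\[
\lceil-f(\mathbf z)/e\rceil,\qquad\lfloor-f(\mathbf z)/e\rfloor+1
\]
exceed $j$. Since $e$ divides $D$, both are affine functions of
$\mathbf z$ with small integer coefficients. The \emph{breakpoints} of
$\lambda_i$ are all these functions, the constant $0$, and also $y_i$ if
$i<k$.

Put $K=\max(2,td(\phi))$. The system $\mathcal E$ consists of
$\mathbf z\ge\mathbf0$ and of the following constraints.
\begin{description}
\item[$\mathcal E_1$:] The sign of $t-b$ is the same as for $\mathbf z^*$
at each position of each $p_i$. The same holds at each offset of
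$\lambda_i$ for the guards with $e=0$.
\item[$\mathcal E_2$:] For breakpoints $\beta,\beta'$ of the same
$\lambda_i$ with $\Delta=\beta'(\mathbf z^*)-\beta(\mathbf z^*)\ge0$, we
require $\beta'-\beta=\Delta$ if $\Delta\le2K$, and
$\beta'-\beta\ge2K+1$ otherwise.
\end{description}
The vector $\mathbf z^*$ is a solution. A system of linear inequalities
with an integer solution has one whose size is polynomial in the number
of unknowns and in the largest size of a single
inequality~\cite[Section~17.1]{Sch86}. So $\mathcal E$ has a small
solution $\mathbf z$.

The breakpoints are in the same order for $\mathbf z$ as for
$\mathbf z^*$. If $\beta<\beta'$ are consecutive breakpoints, all copies
$j$ of $\lambda_i$ with $\beta\le j<\beta'$ have one signed trace, which
is the same for $\mathbf z$ and $\mathbf z^*$. The same holds for the
copies of $\lambda_k$ from its last breakpoint on. Hence the new signed
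trace comes from that of $\rho$ by finitely many replacements of a factor
$s^M$ by $s^{M'}$, with $M,M'\ge2K+1$. No new letter appears, so the new
path is a run. It satisfies $\phi$ by Theorem~\ref{th:stutter}(I).
\end{proof}

\section{Model-Checking Past LTL over If-Flat Counter Systems}

On input $S$, $c_0$ and a steady formula $\phi$, the algorithm has three
steps.
\begin{enumerate}
\item Guess a description of size at most $p^\star(N)$.
\item Check that it spells a run $\rho$ from $c_0$.
\item Check that $\rho,0\models\phi$.
\end{enumerate}

\begin{theorem}\label{th:main}
Model-checking steady $\PC$ formulae, given as trees, over if-flat
counter systems is \NP-complete. The same holds for $\PE$ formulae given
as trees.
\end{theorem}

\begin{proof}
The two checks take polynomial time, by Lemma~\ref{le:guards} and
Proposition~\ref{pr:path}. If they succeed, a satisfying run exists.
Conversely, if a satisfying run exists, then some guess succeeds, by
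Lemma~\ref{le:small}. Hardness already holds for $\PE$ over flat Kripke
structures~\cite{KF11}.
\end{proof}

\begin{lemma}\label{le:upper}
Model-checking arbitrary shared $\PC$ formulae over if-flat counter
systems is in \PS.
\end{lemma}

\begin{proof}
Perform steps 1 and 2. In the notation of Lemma~\ref{le:small}, the
breakpoints of $\lambda_k$ have small values. So the footprint is
$uv^\omega$, where $|u|$ and $|v|$ are small numbers that we can compute.
Each letter can be computed from its position in polynomial time. We
search for an accepting lasso in the product of this word with the full
tableau automaton of $\phi$. States of the product have polynomial size,
so the search takes nondeterministic polynomial space.
\end{proof}

\subsection{The special case of a single conditional loop}

A system is \emph{single-loop} if its control graph is one conditional
loop, possibly preceded by a simple path.

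\begin{proposition}\label{pr:single}
Model-checking steady formulae, given as trees, over single-loop systems
is in \PT.
\end{proposition}

\begin{proof}
Only one path from $c_0$ is compatible with the test. The proof of
Lemma~\ref{le:descr} computes its description, the length of the initial
constant word being given by one division. Then perform steps 2 and 3.
\end{proof}

\section{Lower Bounds}

We now examine the restrictions in Theorem~\ref{th:main}. All three
reductions use the same rotation.

\subsection{A Loop that Enumerates Valuations}

Fix $H\ge1$. Put $A_H=B_H=1$, and for $i<H$ put $A_i=A_{i+1}+B_{i+1}$ and
$B_i=A_{i+1}+2B_{i+1}$. Let $M_i=A_i+B_i$. Then $M_{i+1}=A_i\le B_i$ and
$M_i\ge2M_{i+1}$, and all these numbers have $O(H)$ bits. Let $\tau_i$ be
the permutation of $[0,M_i-1]$ that maps $x$ to $x+B_i$ if $x<A_i$ (a
step of \emph{kind} $0$), and to $x-A_i$ otherwise (kind $1$).

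For $x<A_{i+1}$, two steps of $\tau_i$, of kinds $01$, lead to
$x+B_{i+1}$. For $A_{i+1}\le x<M_{i+1}$, three steps, of kinds $011$,
lead to $x-A_{i+1}$. So $\tau_{i+1}$ is the first-return map of $\tau_i$
to $[0,M_{i+1}-1]$.

The single-loop system $S_H$ has one counter $\mathsf x$, and each state
is labelled by its name. A \emph{round} visits $\mathsf{start}$, then
$\mathsf{probe}_0,\dots,\mathsf{probe}_{H-1}$, then $\mathsf{test}$, and
then $\mathsf{zero}$ or $\mathsf{one}$. The \emph{value} of the round is
the counter value $x$ at $\mathsf{start}$. The updates are chosen so that
the counter holds $x+M_0-A_j$ at $\mathsf{probe}_j$, and $x$ again at
$\mathsf{test}$. If $\mathsf x<A_0$, the system adds $B_0$ and moves to
$\mathsf{zero}$. Otherwise it subtracts $A_0$ and moves to
$\mathsf{one}$. The successive values on the unique run from
$\langle\mathsf{start},0\rangle$ form an orbit of $\tau_0$.

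The frequency of rounds through $\mathsf{one}$ is the reduced fraction
$B_0/M_0$. So a flat system that produces the same sequence of labels
needs a cycle of length at least $M_0>2^H$. In particular, if-flat
systems cannot be unfolded into flat ones of polynomial size.

An \emph{$i$-block} starts at each round of value $x<M_i$ and lasts until
the next such round. Its kind is $0$ if $x<A_i$, and $1$ otherwise. An
$(i+1)$-block of kind $0$ consists of $i$-blocks of kinds $01$, and one
of kind $1$ consists of $i$-blocks of kinds $011$.

We say that a formula \emph{defines} a set of positions if it holds
exactly on that set, from some point of the run on. We look for formulae
$m_i$ and $e_i$, where $m_i$ defines the first positions of the
$i$-blocks, and $e_i$ those of the $i$-blocks of kind $1$. Given them, we
evaluate a quantified Boolean formula over nested blocks, in the manner
of~\cite{MS03}.

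\begin{lemma}\label{le:qbf}
Let $\Theta=\mathsf Q_{n-1}p_{n-1}\cdots\mathsf Q_0p_0\,\Phi$ be a closed
quantified Boolean formula with $n\le H$. One can build a formula of size
$O(|\Theta|)$ over the atoms $m_0,\dots,m_n,e_0,\dots,e_{n-1}$ that the
run of $S_H$ satisfies iff $\Theta$ is true.
\end{lemma}

\begin{proof}
The formula $(\neg m_i)\Si e_i$ says that the current $i$-block has kind
$1$. Substitute it for each $p_i$ in $\Phi$ to get $\Psi_0$. Put
\[
\Psi_{i+1}=
\begin{cases}
(\neg\X m_{i+1})\U(m_i\wedge\Psi_i)&\text{if }\mathsf Q_i=\exists,\\
\neg\bigl((\neg\X m_{i+1})\U(m_i\wedge\neg\Psi_i)\bigr)&\text{if }\mathsf Q_i=\forall.
\end{cases}
\]
At the start of an $(i+1)$-block, this quantifies over the $i$-blocks
inside it, and both kinds occur among them. Consider the start of a late
enough $i$-block, and give each $p_j$ with $j\ge i$ the kind of the
enclosing $j$-block. By induction, $\Psi_i$ holds there iff
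$\mathsf Q_{i-1}p_{i-1}\cdots\mathsf Q_0p_0\,\Phi$ is true. So we take
$\mathtt G\mathtt F(m_n\wedge\Psi_n)$.
\end{proof}

\subsection{Sharing, or One Unsteady Constraint}

Write $\nxt_\xi\psi$ for $\X((\neg\xi)\U(\xi\wedge\psi))$. It says that
$\psi$ holds at the next position that satisfies $\xi$.

\begin{theorem}\label{th:pspace}
Over if-flat counter systems, model-checking is \PS-complete
\begin{itemize}
\item[(I)] for shared $\PE$ formulae, and
\item[(II)] for $\PC$ formulae given as trees, even when they use only
one atomic guard (which may occur many times).
\end{itemize}
Both lower bounds hold for single-loop systems with one counter.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{le:upper}. For the lower bounds
we use Lemma~\ref{le:qbf} with $H=n$ and $m_0=\mathsf{start}$.

(I) Put $e_0=\X^{H+2}\mathsf{one}$. An $(i+1)$-block starts exactly where
an $i$-block of kind $0$ does. It has kind $1$ iff the $i$-block two
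places further has kind $1$. So we can take
\begin{equation}\label{eq:rec}
m_{i+1}=m_i\wedge\neg e_i,\qquad
e_{i+1}=m_{i+1}\wedge\nxt_{m_i}\nxt_{m_i}e_i.
\end{equation}
Altogether these formulae have $O(n)$ distinct subformulae.

(II) At $\mathsf{start}$, the formula
$\gamma_j=\X^{j+1}(\mathsf x\ge M_0)$ says that the value of the round is
at least $A_j$. Take $m_{j+1}=\mathsf{start}\wedge\neg\gamma_j$ and
$e_j=m_j\wedge\gamma_j$. Each of these trees has size $O(n)$.
\end{proof}

\subsection{Four Branches}

As trees, the formulae~\eqref{eq:rec} grow by a constant factor with each
index. Two more branches let a formula skip many indices for the same
price.

\begin{theorem}\label{th:four}
Consider model-checking $\PE$ formulae, given as trees, over systems with
one counter and one loop, in which one state chooses among four branches
according to four disjoint intervals of counter values. A quantified
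Boolean formula with $n$ variables and size $s$ reduces to this problem
in time $s^{O(1)}2^{O(\sqrt n)}$. Hence, if the problem is in \NP, then
QBF can be solved in nondeterministic time $s^{O(1)}2^{O(\sqrt n)}$.
\end{theorem}

\begin{proof}
Let $k=\max(4,\lceil\sqrt n\,\rceil)$ and $H=k^2+3$. For $1\le t\le k+1$
put
\[
u_t=\sum_{j=t}^{k}A_{jk},\qquad v_t=\sum_{j=t}^{k}M_{jk}.
\]
In $S_H$, split the branch $\mathsf x<A_0$ into three differently
labelled branches, at the thresholds $u_1<v_1<A_0$. The values of the
rounds do not change. We build formulae $\mu_t$ and $\nu_t$ that define
the starts of the rounds of value below $u_t$ and below $v_t$
respectively. The labels give $m_0,e_0,\mu_1,\nu_1$, each of size $O(H)$.

Fix $t\le k$ and $i=tk$. Then $u_t=A_i+u_{t+1}$ and
$v_t=A_{i-1}+v_{t+1}$. Moreover $u_{t+1}\le v_{t+1}\le M_{i+3}$, because
$k\ge4$ and the numbers $M_j$ at least halve at each step. Call a round
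\emph{marked} if its value $y$ is below $v_{t+1}$. For $j\le i+2$ we then
have $y<B_j$, so $\tau_j(y+A_j)=y$. Thus the last $j$-block before a
marked round starts with the value $y+A_j$ and has kind $1$. Conversely,
each round of value $y+A_j$ starts the last $j$-block before a round of
value $y$.

List the rounds of value below $v_t$, writing $0$ if the value is below
$u_t$, and $1$ otherwise. Call this the \emph{observed word}. By the
cases $j=i-1$ and $j=i$ above, it is the sequence of kinds of the
$i$-blocks, with two changes. An extra $1$ is inserted just before each
marked round. If $y<u_{t+1}$, the letter before this extra $1$ is also
changed from $1$ to $0$.

The unchanged sequence is a product of factors $01$ and $011$, and no two
factors $01$ are adjacent. By the case $j=i+2$, it reads
$011\,011\,\underline01\,011$ around a marked round, which is underlined.
Of these four factors, only the second can be changed, since a changed
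factor is preceded by $011$ and followed by $01$. So the observed word
reads
\[
011\;01\;01\;\underline01\;011\quad\text{if }y<u_{t+1},
\qquad
011\;0111\;\underline01\;011\quad\text{otherwise}.
\]
Hence the pattern $0101\underline010$ identifies the rounds of value
below $u_{t+1}$, and $111\underline0$ identifies the other marked rounds.
Using $\nxt_{\nu_t}$ and its past-time mirror image, we get $\mu_{t+1}$
and $\nu_{t+1}$ from a bounded number of copies of $\mu_t$ and $\nu_t$.
We then undo the two changes:
\[
m_i=\nu_t\wedge\neg\nxt_{\nu_t}\nu_{t+1},\qquad
e_i=m_i\wedge\bigl(\neg\mu_t\vee\nxt_{\nu_t}\nxt_{\nu_t}\mu_{t+1}\bigr).
\]
So $m_{tk}$ and $e_{tk}$ have size $2^{O(k)}$ for all $t\le k$. Every
other index up to $n$ is reached by fewer than $k$ applications
of~\eqref{eq:rec}, which cost another factor $2^{O(k)}$. We conclude by
Lemma~\ref{le:qbf}.
\end{proof}

\section{Conclusion}

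The \NP\ upper bound for Past LTL extends beyond flat control graphs. For
steady formula trees it survives one conditional per loop, because such a
formula sees only polynomially many types along a mechanical word. The
table summarizes the results.

\begin{center}\small
\begin{tabular}{|l||c|c|c|}
\hline
Systems & steady trees & arbitrary trees & shared formulae\\
\hline\hline
flat~\cite{DDS12,DDS13} & \NP-complete & \NP-complete & \NP-complete\\
\hline
single conditional loop & \PT\ (Prop.~\ref{pr:single}) & \PS-complete & \PS-complete\\
\hline
if-flat & \NP-complete (Th.~\ref{th:main}) & \PS-complete & \PS-complete\\
\hline
\end{tabular}
\end{center}

We have not optimized the exponent in Theorem~\ref{th:types}. We leave
open the complexity of loops with three branches, and of loops with two
successive conditionals.

\end{document}
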